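\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}

\title{Dynamical Unbalanced Optimal Transport without Convexity:\\ Purification and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Rantzer showed that, for convex data, constrained dynamical unbalanced optimal transport has the same value as its relaxation and as a dual problem over smooth HJB subsolutions. We extend this equality to nonconvex data, with both boundary measures matched exactly. Convexity in the growth rate is never needed. Convexity in the velocity can be dropped for linear systems with continuous cost and inactive state constraints. For analytic nonlinear systems it can be dropped if switching controls achieve the relaxed point-to-point cost, or if the relaxed optimum has almost everywhere continuous densities. The main step replaces any superposition of trajectories of countably many analytic vector fields by a single feedback. We show that this can be impossible for two $C^\infty$ fields.
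\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, optimal transport, relaxation gap, bang-bang control.

\section{Introduction}

Dynamical optimal transport describes the steering of a population by a common feedback law. Its unbalanced version also lets the population grow or decay \cite{CPSV,LMS}. Wu and Rantzer \cite{WR1} added nonlinear dynamics and constraints on the velocity and the growth rate. Building on dual optimal control \cite{FV,Vinter}, they showed that this problem, its relaxation by Young measures, and a dual problem over $C^1$ subsolutions of a Hamilton--Jacobi--Bellman (HJB) equation have equal values. Their later paper \cite{WR2} gives a complete proof for control-affine systems.

Both papers assume convex control sets and convex costs, and \cite[Remark 1]{WR2} warns that a gap may occur otherwise. Convexity also underlies the equivalence of Eulerian and Lagrangian formulations in \cite{CLOS}. It excludes on--off actuators, finite sets of operating modes and concave dosage costs.

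There are two obstacles to removing it. The first is classical: a relaxed trajectory may reach an endpoint that ordinary trajectories cannot reach at nearly the same cost. The second is specific to populations. Even if each particle follows an ordinary trajectory, two streams may occupy the same region with different velocities, and their average velocity need not be admissible.

In this paper we show that the second obstacle disappears for analytic dynamics, without controllability and under arbitrary closed state constraints. Where two streams overlap, particles can pass from one to the other at many times. There are more switching times than endpoint conditions, and the spare parameters can be used to separate the streams. This yields a nonconvex duality theorem containing the duality theorems of \cite{WR1,WR2}. It also yields a bang-bang principle for populations that is false for single particles.

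The elimination of randomization goes back to \cite{DWW}; see \cite{FP} for atomless Markov decision processes in discrete time. Reducing a variance by fast oscillations is an idea from the Baire category and convex integration methods \cite{Cellina,Bressan,DS}. Our result for linear systems is a population counterpart of \cite{Neustadt}. The main new ingredients are the exchange construction of Lemma~\ref{lem:vel} and the counterexample of Theorem~\ref{thm:smooth}.

\emph{Notations:} $X\subset\R^n$ is compact, $D=[0,1]\times X$, and $\Omega\subset\R^{n+1}$ is compact and convex, with points $(v,w)\in\R^n\times\R$. The total variation of a measure $\rho$ is $\|\rho\|$, and $\wedge$ is the minimum of measures. Test functions $\phi$ belong to $C^1(\R^{1+n})$. An \emph{analytic field} is a real analytic map $b(t,x)$ from an open subset of $\R^{1+n}$ to $\R^n$.

\section{Problem setting}

Fix finite non-negative measures $\mu_0,\mu_1$ on $X$, sets $F(t,x)\subseteq\Omega$ and a Lagrangian $L\ge0$. Write
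\[
\cA\phi=\partial_t\phi+\nabla\phi\cdot v+\phi w,\qquad
B(\phi)=\int\phi(1,\cdot)\dd\mu_1-\int\phi(0,\cdot)\dd\mu_0 .
\]

\begin{problem}[Primal problem]\label{pb:P}
Find the infimum $V_P$ of $\int_0^1\!\int_X L(t,x,v,w)\dd\mu_t\dd t$ over weakly continuous curves $\mu_t$ of non-negative measures on $X$ from $\mu_0$ to $\mu_1$, and Borel feedbacks with $(v,w)(t,x)\in F(t,x)$ for $\mathrm d\mu_t\dd t$-a.e.\ $(t,x)$, such that
\[
\partial_t\mu+\nabla\cdot(\mu v)=w\mu .
\]
\end{problem}

As in \cite{WR2}, the equation is understood in the sense of distributions, and uniqueness of the flow of $v$ is not required. We set $\inf\emptyset=+\infty$. The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption H.} The function $L$, extended by $+\infty$ for $(v,w)\notin F(t,x)$, is lower semicontinuous on $D\times\Omega$.

\begin{rem}
Assumption H1 of \cite{WR1} requires $F(t,x)$ and $L(t,x,\cdot)$ to be convex. It leaves regularity in $(t,x)$ implicit, but some is needed even then. For $X=[-1,1]$, $F=\{0\}$, $L=1_{\{x=0\}}$ and $\mu_0=\mu_1=\delta_0$, the primal value is $1$ and the dual value is $0$.
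\end{rem}

\begin{rem}\label{rem:control}
Consider a system with velocity $f(t,x,u)$, growth rate $g(t,x,u)$ and cost $\ell(t,x,u)\ge0$, all continuous, where $u$ ranges over a compact metric space $U$. It satisfies H with $F=(f,g)(t,x,U)$ and $L=\min\{\ell:(f,g)=(v,w)\}$. A Borel control $u(t,x)$ is recovered from $(v,w)$ by measurable selection.
\end{rem}

Let $L^\circ$ be the convex envelope of $L$ \emph{in the variable $w$ alone}. We fix a relatively open set $O\subseteq D$ such that $L^\circ(t,x,\cdot,\cdot)$ is convex for $(t,x)\notin O$. The choice $O=D$ is always allowed. Under H1 one can take $O=\emptyset$. One can also take $O=\emptyset$ if $L=L_1(t,x,v)+L_2(t,x,w)$, with $L_1$ convex in $v$ and no convexity of $L_2$.

\section{Relaxation}

Let $W$ be the set of finite non-negative measures $\Phi$ on $D\times\Omega$ with $\langle\Phi,\cA\phi\rangle=B(\phi)$ for all $\phi$. Put $\Lambda=1+\max_\Omega|w|$. Since $\cA e^{\Lambda t}\ge1$, every $\Phi\in W$ has mass at most $m_*:=1+e^\Lambda\|\mu_1\|$. Thus $W$ is weakly compact.

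\begin{problem}[Relaxed primal problem]\label{pb:R}
Find $V_R=\min_{\Phi\in W}\langle\Phi,L\rangle$.
\end{problem}

We measure how far $\Phi$ is from a feedback by the conditional variances
\[
\cV(\Phi)=\inf_\chi\int|(v,w)-\chi(t,x)|^2\dd\Phi,\qquad
\cV_O(\Phi)=\inf_\chi\int 1_O\,|v-\chi(t,x)|^2\dd\Phi .
\]
The infima are the same over continuous and over Borel maps $\chi$. Problem~\ref{pb:P} is Problem~\ref{pb:R} with the additional constraint $\cV(\Phi)=0$. In particular $V_R\le V_P$.

\begin{defn}[Layered measure]
A \emph{flow box} is an analytic diffeomorphism $\Psi(t,y)=(t,\psi(t,y))$ from $I\times Y$ onto an open subset of $\R^{1+n}$, where $I$ is an open interval and $Y\subseteq\R^n$ is open. Its field $b$ is given by $b\circ\Psi=\partial_t\psi$.

A finite measure on $D\times\Omega$ is a \emph{layer} if, for some flow box, it is concentrated on $\{v=b(t,x)\}$ and has $(t,x)$-marginal
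\[
\Psi_\#\big(k(t,y)\dd t\dd\lambda(y)\big),
\]
where $\lambda$ is a finite measure and $k\ge0$ is Borel and lower semicontinuous in $t$. A measure $\Phi\in W$ is \emph{layered} if its restriction to $O\times\Omega$ is a countable sum of layers.
\end{defn}

The measure $\lambda$ may be singular, different layers may overlap, and nothing is required of $w$.

We say that a class $\mathcal C\subseteq W$ \emph{splits} for a functional $\mathcal U$ if, for every $\Phi\in\mathcal C$ and $\varepsilon>0$, there is a finite convex combination $\Phi=\sum p_k\Phi_k$ with $\Phi_k\in\mathcal C$ and $\sum p_k\,\mathcal U(\Phi_k)<\varepsilon$.

\begin{lem}\label{lem:exact}
Let $\mathcal C$ split for $\mathcal U\in\{\cV,\cV_O\}$, and let $\Phi\in\mathcal C$ satisfy $\langle\Phi,L\rangle<a<\infty$. Then some $\Phi'\in W$ has $\mathcal U(\Phi')=0$ and $\langle\Phi',L\rangle\le a$. If $\Phi$ solves Problem~\ref{pb:R}, then $\Phi'$ can be chosen to solve it too.
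\end{lem}

\begin{lem}\label{lem:growth}
The class of $\Phi\in W$ under which $v$ is a function of $(t,x)$ splits for $\cV$.
\end{lem}

\begin{lem}\label{lem:vel}
The class of layered measures splits for $\cV_O$.
\end{lem}

These lemmas give the following theorem. All proofs are in the Appendix.

\begin{thm}[Purification]\label{thm:pure}
If $\Phi\in W$ is layered, then $V_P\le\langle\Phi,L\rangle$. If moreover $\langle\Phi,L\rangle=V_R<\infty$, then Problem~\ref{pb:P} has a minimizer.
\end{thm}

\section{Duality}

\begin{problem}[Dual problem]\label{pb:D}
Find the supremum $V_D$ of $B(\phi)$ over the $C^1$ solutions of
\[
\partial_t\phi+H(t,x,\nabla\phi,\phi)\le0\quad\text{on }D,
\]
where $H(t,x,p,p_0)=\sup_{(v,w)\in F(t,x)}\{p\cdot v+p_0w-L(t,x,v,w)\}$.
\end{problem}

To state the main result we need the problem for a single particle. A \emph{relaxed arc} consists of Lipschitz curves $\gamma:[0,1]\to X$ and $M:[0,1]\to(0,\infty)$ and a measurable family of probability measures $\nu_t$ on $\Omega$, with
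\[
M(0)=1,\qquad(\dot\gamma,\dot M/M)=\int(v,w)\dd\nu_t\quad\text{a.e.}
\]
Its occupation measure is $M(t)\dd t\,\delta_{\gamma(t)}\,\nu_t$, and its cost is the integral of $L$ against this measure.

Fix a countable family $\mathcal B$ of analytic fields. The arc is \emph{switched} if almost every time at which it lies in $O$ has a neighborhood on which, for a single $b\in\mathcal B$, the arc stays in the domain of $b$ and $v=b(t,\gamma(t))$ holds $\mathrm d\nu_t\dd t$-a.e. Piecewise constant controls with values in a fixed countable set give switched arcs of an analytic system.

Let $r(x,y,m)$ and $s(x,y,m)$ be the infimal costs of relaxed and of switched arcs with $\gamma(0)=x$, $\gamma(1)=y$ and $M(1)=m$. An \emph{optimal plan} is a non-negative measure $\pi$ on triples $(x,y,m)$ such that
\[
\int\delta_x\dd\pi=\mu_0,\qquad\int m\,\delta_y\dd\pi=\mu_1,\qquad\int r\dd\pi\le V_R .
\]
If $V_R<\infty$, one exists by the superposition principle (Theorem~\ref{thm:sup}).

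\begin{thm}\label{thm:main}
Under Assumption H, $V_R=V_D$. The optimal values of Problems~\ref{pb:P}, \ref{pb:R} and \ref{pb:D} are all equal in each of the following cases.
\begin{enumerate}
\item[(a)] $O=\emptyset$.
\item[(b)] Some optimal plan is concentrated on $\{r=s\}$. In particular, it suffices that $r=s$ on $\operatorname{supp}\mu_0\times\operatorname{supp}\mu_1\times(0,\infty)$.
\item[(c)] Problem~\ref{pb:R} has a minimizing sequence whose terms are, over $O$, countable sums $\sum\Phi_i$ of the following kind: under $\Phi_i$ the velocity is an analytic field, and the $(t,x)$-marginal of $\Phi_i$ has an almost everywhere continuous density on $\R^{1+n}$.
\item[(d)] $F(t,x)=A(t)x+U$, with $A$ a continuous matrix function and $U\subset\R^{n+1}$ any compact set; $L$ is finite and continuous on the graph of $F$; and $X$ contains all trajectories of the convexified system starting in $\operatorname{supp}\mu_0$.
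\end{enumerate}
A finite primal value is attained in case (a). It is attained in case (b) if $s$ is attained a.e.\ for that plan, and in case (c) if a minimizer has the stated form.
\end{thm}

Case (a) contains the main theorem of \cite{WR1} and the strong duality theorem of \cite{WR2}. Case (b) reduces the question to a finite-dimensional one, and it is close to necessary. Indeed, in the balanced case, $V_P=V_R$ for all Dirac data forces $r$ to equal the infimal cost of ordinary arcs, by Theorem~\ref{thm:sup}. The condition $r=s$ asks in addition that these arcs can be taken switched.

For accessible systems, continuity of the point-to-point cost can replace convexity. Let $r_t$ denote the relaxed cost for the horizon $[0,t]$.

\begin{cor}\label{cor:cont}
In Remark~\ref{rem:control}, let $f,g$ be analytic on $\R^{1+n}$ for each $u$, and locally Lipschitz in $x$ uniformly in $(t,u)$. Let $X$ contain all trajectories starting in $\operatorname{supp}\mu_0$. Suppose that the fields $(1,f,g)(\cdot,u)$, for $u$ in a countable dense set $U_0\subseteq U$, are bracket generating in the variables $(t,x,\log M)$. If, for some optimal plan $\pi$ and $\pi$-a.e.\ $(x,y,m)$, the function $(t,y',m')\mapsto r_t(x,y',m')$, $t\le1$, is continuous at $(1,y,m)$, then $V_P=V_R=V_D$. When $g=0$, the mass variable is omitted from both conditions.
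\end{cor}

The next consequence needs no accessibility.

\begin{cor}[Bang-bang principle]\label{cor:bb}
Let $f,g$ be analytic in $(t,x)$ and affine in $u$, and let $U$ be a polytope. Suppose that a feedback $u(t,x)\in U$ steers $\mu_0$ to $\mu_1$ with a density $\rho(t,x)$, and that $\rho$ and $\rho u$, extended by zero, are continuous almost everywhere. Then $\mu_0$ can be steered exactly to $\mu_1$ by a Borel feedback with values in the vertices of $U$. If $\ell$ is concave in $u$, the increase in cost can be made arbitrarily small.
\end{cor}

For example, take $\dot x=(u,x_1,x_1^2)$, $g=0$ and $\ell=0$. The control $u=0$ sends $x$ to $T(x)=x+(0,x_1,x_1^2)$. Any trajectory from $x$ to $T(x)$ satisfies $\int_0^1(x_1(t)-x_1(0))^2\dd t=0$, so no particle can make this transfer with $u=\pm1$. For the control set $\{\pm1\}$ and the data $\delta_x,\delta_{T(x)}$ we therefore have $V_P=\infty$ and $V_D=0$. Thus Theorem~\ref{thm:main} needs some condition beyond H. Nevertheless, by Corollary~\ref{cor:bb}, every continuous compactly supported density $\mu_0$ can be steered to $T_\#\mu_0$ with $u=\pm1$.

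\section{A Smooth Counterexample}

Analyticity enters the proof of Theorem~\ref{thm:pure} only once, to make the rank of an endpoint map locally constant almost everywhere. It cannot be replaced by smoothness.

\begin{thm}\label{thm:smooth}
For $n=2$ there are $C^\infty$ fields $b_1,b_2$, a constraint $F\subseteq\{(b_1,0),(b_2,0)\}$ with compact graph, and measures $\mu_0,\mu_1$ with the following properties. The measure $\mu_0$ is carried to $\mu_1$ by admissible trajectories of $b_1$ and $b_2$, none of which switches, but Problem~\ref{pb:P} is infeasible. For $L=0$ on the graph of $F$, this gives $V_R=V_D=0$ and $V_P=\infty$.
\end{thm}

Hence Theorem~\ref{thm:pure} and the first assertion of Theorem~\ref{thm:main}(b) fail for $C^\infty$ fields. The phenomenon is akin to Losert's examples of extreme doubly stochastic measures \cite{Losert}.

\section{Conclusion}

Convexity serves two purposes in dynamical unbalanced transport. It closes the relaxation gap for one particle, and it merges overlapping streams into a feedback. For analytic dynamics the second purpose can be achieved without it, and for sufficiently diffuse optima so can the first. Our conditions are sufficient but do not form a characterization. In particular, we do not know whether case (c) holds for unconstrained analytic systems with merely integrable densities.

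\section*{Appendix}

The standard results that we quote are stated at the end of the Appendix. We also use the following inequality twice.

Let $\sigma$ be a measure of mass at most $m_*$ in the variables $(t,x,u)$, where $u$ is real and bounded. Let $\bar u(t,x)$ be the conditional mean of $u$, and put $\mathcal U(\sigma)=\inf_\chi\int|u-\chi(t,x)|^2\dd\sigma$. If $-\sigma\le\delta\le\sigma$ and $|\psi(t,x)|\le1$, then
\begin{equation}\label{eq:gain}
\frac{\mathcal U(\sigma+\delta)+\mathcal U(\sigma-\delta)}2\le\mathcal U(\sigma)-\frac{I^2}{m_*},\qquad I=\int\psi\,(u-\bar u)\dd\delta .
\end{equation}
Indeed, the choices $\chi=\bar u\pm c\psi$ bound the left side by $\mathcal U(\sigma)+c^2m_*-2cI$. Take $c=I/m_*$.

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Write $\mathcal U=\inf_\chi\langle\cdot,q_\chi\rangle$ with $\chi$ continuous. Each integrand $q_\chi\ge0$ is lower semicontinuous, because $O$ is relatively open. Start with $\Phi_0=\Phi$ and $c_0=L$.

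Suppose that $\Phi_k\in\mathcal C$ and $\langle\Phi_k,c_k\rangle<a$. Split $\Phi_k$ with $\varepsilon=a-\langle\Phi_k,c_k\rangle$. Some component $\Phi_{k+1}$ of positive weight satisfies $\langle\Phi_{k+1},c_k\rangle+\mathcal U(\Phi_{k+1})<a$. So we can choose $\chi$ such that $c_{k+1}=c_k+q_\chi$ satisfies $\langle\Phi_{k+1},c_{k+1}\rangle<a$.

Let $\Phi'\in W$ be a weak cluster point of $(\Phi_k)$. The $c_k$ are lower semicontinuous and increase with $k$. Hence
\[
\langle\Phi',L\rangle+k\,\mathcal U(\Phi')\le\langle\Phi',c_k\rangle\le a\quad\text{for all }k,
\]
which gives the first assertion. If $\Phi$ is optimal, so is each of its components. Then all $\Phi_k$ are optimal, and so is $\Phi'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $\Phi=\int\Phi_\gamma\dd\eta$ as in Theorem~\ref{thm:sup}. Let $\Sigma(t,x)$ be the conditional variance of $w$, so that $V:=\cV(\Phi)=\iint M\Sigma\dd t\dd\eta$. Assume $V>0$. Along each $\gamma$, put
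\[
\vartheta(t)=\cos Nt-\frac{\int_0^1\Sigma\cos Nt'\dd t'}{\int_0^1\Sigma\dd t'},\qquad
\zeta(t)=\int_0^t\vartheta\Sigma\dd t',\qquad
h_\gamma=\vartheta\,(w-\bar w)+\zeta,
\]
with $0/0=0$. Then $\zeta(0)=\zeta(1)=0$, and $|h_\gamma|\le C$ for a constant depending only on $\Omega$. Since $v=\dot\gamma$ under $\Phi_\gamma$,
\[
\int h_\gamma\,\cA\phi\dd\Phi_\gamma=\int_0^1\frac{\mathrm d}{\mathrm dt}\big[M\zeta\,\phi(t,\gamma(t))\big]\dd t=0 .
\]
Thus $\Phi\pm\delta$ belong to the class, where $\delta=C^{-1}\int h_\gamma\Phi_\gamma\dd\eta$.

Apply \eqref{eq:gain} with $u=w$ and $\psi=\cos Nt$. By the Riemann--Lebesgue lemma and dominated convergence,
\[
I=C^{-1}\iint M\Sigma\,\vartheta\cos Nt\dd t\dd\eta\longrightarrow\frac V{2C}\qquad(N\to\infty).
\]
For large $N$, the mean of $\cV(\Phi\pm\delta)$ is therefore at most $V-cV^2$, with $c=1/(5C^2m_*)$. Repeat the construction on each component. By Jensen's inequality the mean variances satisfy $V_{k+1}\le V_k-cV_k^2$, so they tend to zero.
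\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vel}]
Let $\Phi_i$ be the layers of $\Phi$, with flow boxes $\Psi_i$, fields $b_i$ and marginals $\rho_i=(\Psi_i)_\#(k_i\dd t\dd\lambda_i)$. For $i<j$, let $N_{ij}$ be the open set where $b_i$ and $b_j$ are both defined and differ.

The $y$-coordinates of $\Psi_i$ are constant along $b_i$. At each point of $N_{ij}$, one of them has non-zero derivative along $b_j$. So $N_{ij}$ is covered by countably many open balls $G$ with $\overline G\subset N_{ij}$, for each of which one coordinate $\theta$ satisfies
\begin{equation}\label{eq:theta}
(\partial_t+b_i\cdot\nabla)\theta=0,\qquad(\partial_t+b_j\cdot\nabla)\theta\ne0\qquad\text{near }\overline G .
\end{equation}
With $p=\mathrm d\rho_i/\mathrm d(\rho_i+\rho_j)$, define
\[
\cV_{ijG}=\inf_\chi\Big\{\int_G(1-\chi)^2\dd\rho_i+\int_G\chi^2\dd\rho_j\Big\}=\int_Gp(1-p)\dd(\rho_i+\rho_j).
\]
This is the functional in \eqref{eq:gain} for the label $u=1$ on layer $i$ and $u=0$ on layer $j$.

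\medskip\noindent\emph{Claim.} There are layers $\Phi_i^\pm,\Phi_j^\pm$ in the same flow boxes, with averages $\Phi_i,\Phi_j$, such that substituting them in $\Phi$ gives $\Phi^\pm\in W$ and lowers the mean of $\cV_{ijG}$ by at least $c\,\cV_{ijG}^4$. Here $c>0$ depends only on $n$ and $m_*$.

\medskip
We first deduce the lemma. Let $\mu$ be the $(t,x)$-marginal of $\Phi$ and $p_i=\mathrm d\rho_i/\mathrm d\mu$. Then $\cV_O(\Phi)=\sum_{i<j}\int|b_i-b_j|^2p_ip_j\dd\mu$. Select an integer $J$, and finitely many of the balls for each $i<j\le J$, with union $G_{ij}$. Since $p_i+p_j\le1$,
\[
\cV_O(\Phi)\le(\operatorname{diam}\Omega)^2\Big[\sum_{\text{selected}}\cV_{ijG}+\sum_{j>J}\|\rho_j\|+\sum_{i<j\le J}\rho_i(N_{ij}\setminus G_{ij})\Big].
\]
The selection can make the last two sums arbitrarily small, and splitting does not change their means. Iterating the Claim, as in the preceding proof, makes the mean of any one $\cV_{ijG}$ arbitrarily small. By concavity, later splittings do not increase this mean. Treating the selected triples in turn proves the lemma.

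To prove the Claim, write $(i,j)=(1,2)$ and assume $V:=\cV_{12G}>0$.

\medskip\noindent\emph{Step 1: a common part of the layers.}
Put $\varepsilon_0=V/(2m_*)$ and $E=G\cap\{p\le1-\varepsilon_0\}$. Then $(\rho_1\wedge\rho_2)(E)\ge V-\varepsilon_0m_*=V/2$. Extend $k_i$ by zero in time. By lower semicontinuity,
\[
k_i^\tau(t,y):=\min\Big\{k_i(t,y),\ \operatorname*{ess\,inf}_{|t'-t|<2\tau}k_i(t',y)\Big\}\uparrow k_i(t,y)\quad\text{as }\tau\downarrow0 .
\]
Hence there are $\tau_0>0$ and a measure $\kappa=\mathrm dt\,\kappa_t$ on $E$ with $\|\kappa\|\ge V/3$, whose densities $q_i$ with respect to $\mathrm dt\dd\lambda_i$ in the two flow boxes satisfy $q_i\le k_i^{\tau_0}$. Continuity of translations in $L^1$ gives
\[
\omega(\tau):=\frac1\tau\sum_{i=1}^2\iint_{|t-t'|<2\tau}\|q_i(t,\cdot)-q_i(t',\cdot)\|_{L^1(\lambda_i)}\dd t\dd t'\longrightarrow0\qquad(\tau\downarrow0).
\]

\noindent\emph{Step 2: broken arcs.}
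Let $K=2n+2$ and $\tau\le\tau_0$. Let $Q$ be the measure on vectors $\mathbf t=(t_0,\dots,t_K)$ under which $t_0$ has constant density $1/(4K\tau)$ on $\R$, and the increments are independent and uniform on $(\tau,2\tau)$. The broken arc $\xi=(\mathbf t,x)$ starts from $x$ at time $t_0$. On $(t_{l-1},t_l)$ it follows $b_2$ if $l$ is odd and $b_1$ if $l$ is even.

Let $w_i(t,x)$ be a Borel version, bounded by $\Lambda$, of the conditional mean of $w$ under $\Phi_i$. Give the arc the weight $M$ with $M(t_0)=1$ and $\dot M=w_iM$ on its $b_i$-pieces. For small $\tau$ we have $1/2\le M\le2$, and every broken arc meeting $\overline G$ stays where \eqref{eq:theta} holds.

Let $S_l$ be the injective map sending $x$ to the position at time $t_l$. Define
\[
\pi^{\mathbf t}=\bigwedge_{l=0}^K(S_l^{-1})_\#\kappa_{t_l},\qquad\Pi(\mathrm d\xi)=Q(\mathrm d\mathbf t)\,\pi^{\mathbf t}(\mathrm dx).
\]
Consecutive measures in this minimum are at distance $\|q_i(t_l,\cdot)-q_i(t_{l-1},\cdot)\|_{L^1(\lambda_i)}$, where $b_i$ is the field used on $(t_{l-1},t_l)$. Therefore
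\begin{equation}\label{eq:mass}
(S_l)_\#\pi^{\mathbf t}\le\kappa_{t_l},\qquad\tau\|\Pi\|\ge\frac{\|\kappa\|}{4K}-\frac{\omega(\tau)}4 .
\end{equation}

Let $o(\xi)$ be the time that the $b_1$-pieces of $\xi$ spend outside $E$. On a piece starting at $t_{l-1}$, the $\pi^{\mathbf t}$-mass outside $E$ at time $t$ is at most $\|q_1(t_{l-1},\cdot)-q_1(t,\cdot)\|_{L^1(\lambda_1)}$, because $q_1$ vanishes outside $\Psi_1^{-1}(E)$. Integrating gives
\begin{equation}\label{eq:out}
\int o\dd\Pi\le\omega(\tau)/4 .
\end{equation}
We now fix $\tau$ so small that also $\omega(\tau)\le V/(12K)$.

\medskip\noindent\emph{Step 3: reweighting the arcs.}
Let $\sigma_i^\xi$ be the measure $M(t)\dd t$ carried by the $b_i$-pieces of $\xi$. For a Borel function $|h(\xi)|\le1$, set $\delta_i=\int h\,\sigma_i^\xi\dd\Pi$.

By \eqref{eq:mass}, $\delta_i$ has a density $d_i(t,y)$ in the $i$th flow box. It is a sum, over the $b_i$-pieces, of $Q$-integrals of functions which vanish for $t\notin(t_{l-1},t_l)$, are continuous in $t$ on that interval, and are bounded by $2q_i(t_{l-1},y)$. By dominated convergence, $d_i(\cdot,y)$ is continuous for $\lambda_i$-a.e.\ $y$. Also, $q_i\le k_i^{\tau_0}$ gives
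\[
|d_i(t,y)|\le2k_i(t,y)\,Q\{t_0<t<t_K\}\le k_i(t,y)\quad\text{a.e.}
\]
Thus $\Phi_i^\pm=(1\pm\mathrm d\delta_i/\mathrm d\rho_i)\Phi_i$ are layers, with densities $\max\{k_i\pm d_i,0\}$.

The substitution changes $\langle\Phi,\cA\phi\rangle$ by
\[
\pm\int h\,\big[M_K\,\phi(t_K,S_Kx)-\phi(t_0,x)\big]\dd\Pi,\qquad M_K:=M(t_K).
\]
Let $\mathbb E'$ denote conditional expectation under $\Pi$ given the endpoints $(t_0,x,t_K,S_Kx)$. Then $\Phi^\pm\in W$ provided that
\begin{equation}\label{eq:ends}
\mathbb E'h=\mathbb E'(hM_K)=0 .
\end{equation}

\noindent\emph{Step 4: a direction that the endpoints do not see.}
Fix $(t_0,x,t_K)$. Since $\pi^{\mathbf t}\le\kappa_{t_0}$, the switching times $z=(t_1,\dots,t_{K-1})$ have an absolutely continuous conditional law. The endpoint $e(z)=S_Kx\in\R^n$ is analytic in $z$.

Let $\theta_k$ be the constant value of $\theta$ on the $k$th $b_1$-piece, $1\le k\le n+1$. It depends only on $t_1,\dots,t_{2k-1}$, and $\partial\theta_k/\partial t_{2k-1}\ne0$ by \eqref{eq:theta}. So the $n+1$ covectors $\mathrm d_z\theta_k$ are independent. This has two consequences. The joint law of $(\theta_1,\dots,\theta_{n+1})$ under $\Pi$ is absolutely continuous. Moreover, at least one $\mathrm d_z\theta_k$ lies outside the row space of $\mathrm d_ze$. Let $k(\xi)$ be the least such index, and put $\psi_N(\xi)=\cos(N\theta_{k(\xi)})$.

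We assert that for every bounded Borel function $Z(\xi)$,
\begin{equation}\label{eq:RL}
\mathbb E'(Z\psi_N)\longrightarrow0\quad\text{in }L^1(\Pi)\text{ as }N\to\infty .
\end{equation}
By dominated convergence in $(t_0,x,t_K)$, it suffices to show that
\[
\big\|e_\#\big(q\cos(N\theta_k)\dd z\big)\big\|\longrightarrow0
\]
whenever $q\in L^1$ vanishes at the points where $\mathrm d_z\theta_k$ lies in the row space of $\mathrm d_ze$.

Since $e$ is analytic, its rank is locally constant outside a null set. By a countable decomposition of $q$ and the constant rank theorem, we may work in one chart in which $e$ depends only on the first $j\le n$ coordinates and $\theta_k$ is coordinate number $j+1$. Integrate first in that coordinate. The Riemann--Lebesgue lemma and dominated convergence give the required limit, and \eqref{eq:RL} follows.

Put $\tilde M=M_K-\mathbb E'M_K$, so that $|\tilde M|\le2$. With $0/0=0$, define
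\[
\alpha_N=\mathbb E'\psi_N,\qquad\beta_N=\frac{\mathbb E'(\psi_N\tilde M)}{\mathbb E'(\tilde M^2)},\qquad
h=\tfrac12\big(\psi_N-\alpha_N-\beta_N\tilde M\big)1_{\{|\alpha_N|+2|\beta_N|\le1\}} .
\]
Then $|h|\le1$ and \eqref{eq:ends} holds. By \eqref{eq:RL}, $\alpha_N$ and $\beta_N$ tend to zero in measure. Hence $h-\psi_N/2\to0$ in $L^1(\Pi)$.

\medskip\noindent\emph{Step 5: the decrease in variance.}
Apply \eqref{eq:gain} with $\psi=1_E\cos(N\theta)$. Here
\[
I=\int\psi(1-p)\dd\delta_1-\int\psi p\dd\delta_2 .
\]
On each $b_2$-piece, $\theta$ has non-zero time derivative. So the second integral tends to zero, by the Riemann--Lebesgue lemma on each arc and dominated convergence. The first integral equals $\sum_k\int h\,a_k\cos(N\theta_k)\dd\Pi$, where $a_k(\xi)$ is the integral of $1_E(1-p)M$ over the $k$th $b_1$-piece. Note that $a_k\ge\frac12\varepsilon_0(\tau-o)$.

Because $(\theta_1,\dots,\theta_{n+1})$ has an absolutely continuous law, $\cos(N\theta_k)\cos(N\theta_{k'})$ tends weakly to $1/2$ if $k=k'$, and to $0$ otherwise. Using \eqref{eq:mass} and \eqref{eq:out}, we obtain
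\[
\lim_{N\to\infty}I=\frac14\int a_{k(\xi)}\dd\Pi\ge\frac{\varepsilon_0}8\Big(\frac V{12K}-\frac{\omega(\tau)}2\Big)\ge\frac{V^2}{384Km_*}.
\]
For large $N$, \eqref{eq:gain} proves the Claim with $c=(400K)^{-2}m_*^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
We may assume that $\Phi$ has finite cost. By Lemmas~\ref{lem:vel} and \ref{lem:exact}, we can make $v$ a function of $(t,x)$ on $O$ at an arbitrarily small extra cost.

Outside $O$, Jensen's inequality gives $L^\circ(t,x,\bar v,\bar w)\le\int L\dd\nu_{t,x}$, where $\nu_{t,x}$ is the conditional law of $(v,w)$ and $(\bar v,\bar w)$ is its mean. By H, the left side is the cost of a probability measure with the same mean that is concentrated on $\{v=\bar v\}$. Replace $\nu_{t,x}$ by a measurable selection of such measures. This preserves membership in $W$ and does not increase the cost.

Now $v$ is a function of $(t,x)$ everywhere. Lemmas~\ref{lem:growth} and \ref{lem:exact} give $\cV=0$, again at an arbitrarily small extra cost. If $\Phi$ is optimal, all three operations preserve optimality.
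\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equality $V_R=V_D$ is a standard argument in the spirit of \cite{FV,Vinter}. The dual constraint means $\cA\phi\le L$ on $D\times\Omega$, so $V_D\le V_R$. For the converse we may assume that $L$ is continuous. Indeed, $L$ is an increasing limit of non-negative continuous functions, and their minima over the compact set $W$ increase to $V_R$.

Let $\phi_*=e^{\Lambda t}$. If $B(\phi_*)<0$, negative multiples of $\phi_*$ show that $V_D=\infty$. Otherwise the set $\mathcal K=\{\Phi\ge0:\langle\Phi,\cA\phi_*\rangle=B(\phi_*)\}$ is non-empty, convex and compact. The minimax theorem gives
\[
V_R=\sup_\phi\min_{\Phi\in\mathcal K}\big[B(\phi)+\langle\Phi,L-\cA\phi\rangle\big]=\sup_\phi B(\phi+c_\phi\phi_*),\qquad c_\phi=\min_{D\times\Omega}\frac{L-\cA\phi}{\cA\phi_*}.
\]
Each $\phi+c_\phi\phi_*$ is dual feasible, so $V_R\le V_D$. It remains to prove $V_P\le V_R$ when $V_R<\infty$.

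\medskip\noindent(a) Every $\Phi\in W$ is layered. Apply Theorem~\ref{thm:pure}.

\medskip\noindent(b) Cover the domain of each field in $\mathcal B$ by countably many of its flow boxes. Enumerate the pairs $(I_l,\Psi_l)$ consisting of a closed rational interval and one of these boxes. Call $l$ \emph{valid} for an arc if, during $I_l$, the arc stays in $O$ and in the range of $\Psi_l$, and $v$ equals the field of $\Psi_l$ a.e.

The relaxed arcs form a compact metrizable space, on which validity is a Borel condition. An arc is switched exactly when its valid intervals cover almost all of its times in $O$. So the switched arcs form a Borel set. Select measurably, for $\pi$-a.e.\ $(x,y,m)$, a switched arc with these endpoints and cost at most $s+\varepsilon$. Integrating the occupation measures against $\pi$ gives $\Phi\in W$ with $\langle\Phi,L\rangle\le V_R+\varepsilon\|\mu_0\|$.

To see that $\Phi$ is layered, assign each time on each arc to the first valid interval containing it. For each $l$, group the arcs for which $l$ is valid according to which smaller indices are valid. Within a group, the times assigned to $l$ form, up to finitely many points, a fixed open set. The group therefore contributes a layer. On that open set its density is the conditional mean of $M(t)$ given the box coordinate, which is continuous in $t$.

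Theorem~\ref{thm:pure} now applies. If $s$ is attained a.e., we can take $\varepsilon=0$.

\medskip\noindent(c) An almost everywhere continuous density agrees a.e.\ with its lower semicontinuous envelope. A partition of unity subordinate to flow boxes then writes each $\Phi_i$ as a countable sum of layers. Apply Theorem~\ref{thm:pure}.

\medskip\noindent(d) Let $W_F$ be the compact metrizable set of $\Phi\in W$ supported on the graph of $F$. The cost is continuous on $W_F$. Put $u=(v,w)-A(t)x\in U$, and let $\cV_j$ be the conditional variance of the coordinate $u_j$. Each $\cV_j$ is upper semicontinuous. By Baire's theorem, their common continuity points are dense in $W_F$. It suffices to show that every $\cV_j$ vanishes at such a point $\Phi$.

Decompose $\Phi$ by Theorem~\ref{thm:sup}. Along each arc, let $\nu_t$ now denote the law of $u$, with mean $\bar u(t)$. Replace it by
\[
\big(1+c\,\vartheta(t)(u_j-\bar u_j(t))\big)\nu_t,\qquad|\vartheta|\le2,\quad c=(1+2\operatorname{diam}U)^{-1},
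\]
and solve for the new arc from the same initial point. It stays in $X$ by assumption. The equation for $(\gamma,\log M)$ is linear, so its terminal value changes by $\int_0^1\vartheta h_\gamma\dd t$ for some bounded vector function $h_\gamma$.

Let $P_N$ be the $L^2$ projection of $\cos Nt$ onto the span of the components of $h_\gamma$. For each arc, $\|P_N\|_\infty\to0$. Take $\vartheta=\cos Nt-P_N$ if $\|P_N\|_\infty\le1$, and $\vartheta=0$ otherwise. The new arcs have the old endpoints and terminal masses, and each converges uniformly to the old one. Their superposition $\Phi^N$ lies in $W_F$ and converges weakly to $\Phi$.

For continuous $\chi$ and $a>0$, the Riemann--Lebesgue lemma gives
\[
\cV_j(\Phi^N)\le\int|u_j-\chi-a\cos Nt|^2\dd\Phi^N\longrightarrow\int|u_j-\chi|^2\dd\Phi+\frac{a^2}2\|\Phi\|-ac\,\cV_j(\Phi).
\]
Use continuity of $\cV_j$ at $\Phi$ and take the infimum over $\chi$. This yields $c\,\cV_j(\Phi)\le a\|\Phi\|/2$. Let $a\downarrow0$.
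\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Take $O=D$ and $\mathcal B=\{f(\cdot,u):u\in U_0\}$. Let $(x,y,m)$ be a continuity point with $x\in\operatorname{supp}\mu_0$ and $r<\infty$, and let $\varepsilon>0$. Apply Krener's theorem to the reversed fields. Arbitrarily near $(1,y,\log m)$ there is a non-empty open set from which this point is reached by piecewise constant $U_0$-valued controls, at cost at most $\varepsilon$.

By continuity of $r_t$, a relaxed arc from $x$ reaches this open set at cost at most $r+\varepsilon$. By the chattering theorem, a piecewise constant $U_0$-valued control reaches it at cost at most $r+2\varepsilon$. Concatenation gives $s\le r+3\varepsilon$. So Theorem~\ref{thm:main}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bb}]
Triangulate $U$ using its vertices $u^i$. This gives continuous weights $p_i\ge0$ with $\sum p_i(u)=1$ and $\sum p_i(u)u^i=u$. Let $\Phi_i$ have density $\rho\,p_i(u)$ and $(v,w)=(f,g)(t,x,u^i)$. Since the system is affine in $u$, we have $\sum\Phi_i\in W$. This measure is layered, as in case (c). If $\ell$ is concave in $u$, its cost does not exceed the original one. Apply Theorem~\ref{thm:pure} to the system whose control set consists of the vertices, taking $\ell=0$ for the first assertion.
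\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Use coordinates $(a,b,z)$ with $t=(a+b+1)/4$ and $x=(a-b,z)$. The space-time fields will be $4\partial_a$ and $4(\partial_b+\alpha\partial_z)$. Thus $b_1=(4,0)$ and $b_2=(-4,4\alpha)$. The idea is to record the flux of the second stream in the digits of $z$.

\medskip\noindent\emph{Construction.}
Let $A\subset[0,1]$ be the Smith--Volterra--Cantor set. Every open interval meeting $A$ meets it in positive measure. For $k\ge1$ put $N_k=2^{k+1}$, and let
\[
\mathcal H=\prod_k\{0,\dots,N_k\},\quad\mathcal H_0=\prod_k\{0,\dots,N_k-1\},\quad\mathcal H_1=\prod_k\{1,\dots,N_k-1\}.
\]
Let $\mathsf p$ be the uniform product measure on $\mathcal H_0$. Then $\mathsf p(\mathcal H_1)\ge1/2$.

Choose distinct bounded gaps $G_k$ of $A$ and clopen sets $C_k\subseteq A\times\mathcal H$ with two properties:
\begin{itemize}
\item $C_k$ depends only on $(a,h_1,\dots,h_{k-1})$;
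\item for every clopen $C$, each open interval meeting $A$ contains a gap $G_k$ with $C_k=C$.
\end{itemize}
There are countably many requirements, and each clopen set depends on finitely many digits. So they can be met one at a time, inserting $C_k=\emptyset$ when necessary. Let $\vartheta_k$ increase smoothly from $0$ to $1$, with $\vartheta_k'$ compactly supported in $G_k$.

We choose $\varepsilon_0=1$ and $\varepsilon_k>0$ inductively, with $(N_k+1)\varepsilon_k\le\varepsilon_{k-1}/8$. Then $z(h)=\sum_k\varepsilon_kh_k$ is injective on $\mathcal H$. For $0\le e\le\varepsilon_k$, the number $z(h)+e$ lies in $\sum_{l<k}\varepsilon_lh_l+[0,\varepsilon_{k-1}/4]$, and these intervals are disjoint for distinct $(h_1,\dots,h_{k-1})$. Before choosing $\varepsilon_k$, we can therefore choose $\chi_k\in C_c^\infty(\R^2)$ such that
\[
\chi_k(a,z(h)+e)=1_{C_k}(a,h)\qquad(a\in A,\ h\in\mathcal H,\ 0\le e\le\varepsilon_k).
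\]
When a set $C$ recurs, we reuse the same function, denoted $\chi_C$. Take the $\varepsilon_k$ so small that $\sum\varepsilon_k\|\vartheta_k'\|_\infty<\infty$ and that
\[
\alpha=\sum_k\varepsilon_k\,\vartheta_k'(b)\,\chi_k(a,z)
\]
converges with all its derivatives.

For $(a,h)\in A\times\mathcal H_0$, the trajectory of $\partial_b+\alpha\partial_z$ through $(a,0,z(h))$ is
\begin{equation}\label{eq:line}
z=z(h)+\sum_k\varepsilon_ke_k\vartheta_k(b),\qquad e_k=1_{C_k}\big(a,(h_l+e_l1_{\{G_l<G_k\}})_{l<k}\big),
\end{equation}
as differentiation shows. Within $0\le t\le1$, let $K_2$ be the union of these trajectories, and let $K_1=\{b\in A,\ z\in z(\mathcal H_0)\}$. Both sets are compact. Take for $X$ a large ball, and let $(b_i,0)\in F$ exactly on $K_i$.

Let $\rho_1$ be the image of $\mathrm da\dd b|_A\dd\mathsf p$ on $K_1$. Let $\rho_2$ be the image of $\mathrm da|_A\dd b\dd\mathsf p$ on $K_2$ under \eqref{eq:line}. Each is a superposition of entire trajectories. Let $\mu_0,\mu_1$ be the end sections of their sum.

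For $a,b\in A$, formula \eqref{eq:line} adds $0$ or $1$ to each digit, according to the earlier digits. So every finite prefix from $\mathcal H_1$ arises from exactly one prefix from $\mathcal H_0$. Consequently
\begin{equation}\label{eq:overlap}
\rho_1=\rho_2\ne0\quad\text{on }A\times A\times z(\mathcal H_1).
\end{equation}

\noindent\emph{Every solution has this overlap.}
An element of $W$ supported on the graph of $F$ is a pair $(\rho_1',\rho_2')$, with $\rho_i'$ carried by $K_i$. The differences $\sigma_i=\rho_i'-\rho_i$ satisfy
\begin{equation}\label{eq:cycle}
\int\partial_a\phi\dd\sigma_1+\int(\partial_b\phi+\alpha\partial_z\phi)\dd\sigma_2=0\qquad\text{for all }\phi .
\end{equation}

Define $\phi_k$ to be the $k$th digit of $z$ on $K_1$, and to be $h_k+e_k\vartheta_k(b)$ on the trajectory \eqref{eq:line}. The two definitions agree on $K_1\cap K_2$. The trajectories are disjoint, so $h_k$ and $e_k$ are locally constant on $K_2$. Also, $\vartheta_k$ is locally constant near $A$. Thus $\phi_k$ locally agrees on $K_1\cup K_2$ with a smooth function of $b$, and it extends smoothly by a partition of unity. Inserting it in \eqref{eq:cycle} gives
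\begin{equation}\label{eq:flux}
\int\vartheta_k'(b)\,\chi_k\dd\sigma_2=0\qquad\text{for all }k .
\end{equation}

Next, $\phi=\eta(b)\chi(a,z)$, with $\eta$ and $\chi$ smooth, gives
\begin{equation}\label{eq:BV}
\int\eta'\chi\dd\sigma_2=-\int\eta\,\partial_a\chi\dd\sigma_1-\int\eta\,\alpha\,\partial_z\chi\dd\sigma_2 .
\end{equation}
So the $b$-marginal of $\chi\sigma_2$ has a density $q_\chi$ of bounded variation. For $\chi=\chi_C$, \eqref{eq:flux} says that $q_\chi$ has weighted average zero on gaps accumulating at every point of $A$. Hence $q_\chi$ vanishes at its continuity points in $A$, and so a.e.\ on $A$. Clopen sets determine measures on $A\times\mathcal H$. It follows that $\sigma_2=0$ on $\{b\in A\}$.

Let $\beta(b)=|A\cap(-\infty,b]|$. The left side of \eqref{eq:BV} is $\int\eta'q_\chi\dd b$, so \eqref{eq:BV} extends to Lipschitz $\eta$. If $\eta$ is a smooth function of $\beta$, this side vanishes. Therefore
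\[
\beta_\#(\partial_a\chi\,\sigma_1)=-\beta_\#(\alpha\,\partial_z\chi\,\sigma_2).
\]
The right side is concentrated on the countable set $\beta(\bigcup_kG_k)$. Let $A'$ be $A$ without the endpoints of its complementary intervals. Each point of $A'$ is a whole fiber of $\beta$, and $\partial_a\chi$ is an arbitrary smooth function. Hence $\sigma_1=0$ on $\{b\in A'\}$.

By \eqref{eq:overlap}, $\rho_1'=\rho_2'\ne0$ on $A\times A'\times z(\mathcal H_1)$. Since $b_1\ne b_2$ everywhere, the velocity is not a function of $(t,x)$. Thus Problem~\ref{pb:P} is infeasible.
\end{proof}

We close with the results quoted above.

\begin{thm}[Superposition; {\cite{Maniglia}, \cite[Theorem 1.1]{BCF}; see also \cite[Proposition 2]{WR2}}]\label{thm:sup}
Disintegrate $\Phi\in W$ as $\mathrm dt\,\mu_t\,\nu_{t,x}$, and let $(\bar v,\bar w)$ be the mean of $\nu_{t,x}$. There is a finite measure $\eta$ on Lipschitz curves in $X$ satisfying $\dot\gamma=\bar v(t,\gamma)$ a.e., such that the weakly continuous representative of $\mu_t$ is
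\[
\mu_t=\int M(t)\,\delta_{\gamma(t)}\dd\eta,\qquad M(t)=\exp\int_0^t\bar w(t',\gamma(t'))\dd t' .
\]
Thus $\Phi=\int\Phi_\gamma\dd\eta$, where $\Phi_\gamma$ is the occupation measure of the relaxed arc $(\gamma,M,\nu_{t,\gamma(t)})$.
\end{thm}

\noindent\emph{Measurable selection} \cite[Propositions 7.47 and 7.50]{BS}. A non-negative Borel function on a Borel subset of a product of Polish spaces has a universally measurable fiberwise infimum. For each $\varepsilon>0$ it has a universally measurable $\varepsilon$-optimal selection, which is optimal wherever the infimum is attained.

\medskip\noindent\emph{Krener's theorem} \cite{Krener}. For a bracket generating family of smooth vector fields, the set reached from a point by finitely many forward arcs, within any given neighborhood of that point, has non-empty interior.

\medskip\noindent\emph{Chattering theorem} \cite{Warga}. For continuous dynamics that are locally Lipschitz in the state, with a compact metric control set, every relaxed trajectory is a uniform limit of trajectories with the same initial point and piecewise constant controls from any given dense set. The integrals of a continuous cost converge as well.

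\end{document}
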